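# A necessary and sufficient criterion for useless secret correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a finite distribution shared by two honest parties and a classical eavesdropper *useless* if it does not increase the asymptotic secret key rate of any other such distribution. We prove that a distribution is useless if and only if the eavesdropper is less noisy than some variable, not necessarily finite, given which the honest parties are independent. Every other distribution multiplies the key rates of suitable partners by arbitrarily large factors. We also determine the exact reach of the Masanes–Winter non-distillability criterion. It certifies precisely the distributions that never increase a maximal extractable secret bit fraction, and these form a proper subset of the useless ones. One of them has positive secrecy cost, which answers the question left open with that criterion.

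## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed how Alice and Bob can turn many samples of a distribution into a key hidden from Eve, using a channel that Eve can read. Guided by bound entanglement, Gisin and Wolf [3] conjectured the existence of *bound information*: distributions that yield no key, although secret bits are needed to create them [4].

Masanes and Winter [5] approached this problem through activation. Their linear program certifies that a distribution $G$ cannot push the maximal extractable secret bit fraction [6] of any partner above $1/2$. It follows that $G$ is not distillable, even together with another non-distillable distribution. They proved only sufficiency, and asked whether every distribution with positive secrecy cost improves some partner. In that case their criterion would detect no bound information.

Bound information was found in 2026 by Pauwels, Gisin and Renner [7]. They used a different sufficient condition, due to Gohari and Anantharam [8] and Gohari, Günlü and Kramer [9]: the key rate is zero if Eve is less noisy than a variable that makes Alice and Bob independent. A related condition applies to quantum eavesdroppers [10]. The question of activating bound information, raised in [11], is posed again in [7].

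Here we determine exactly which distributions can increase a key rate. Theorem 7 says that the less-noisy condition is necessary and sufficient for uselessness. Sufficiency follows quickly from [8, 9], and the converse is the main contribution. As in Masanes' activation of entangled states [12], we build a partner from a separating hyperplane. That method controls single-copy quantities, whereas we must bound the partner's rate over all block lengths and all interactive protocols. Theorem 9 then solves the corresponding single-copy problem and locates the criterion of [5] within ours.

## II. Notation

A *source* $G$ is a distribution on finite alphabets, written as a family of non-negative matrices $G_e(x,y)$. Alice holds $x\in\mathcal X$, Bob holds $y\in\mathcal Y$, and Eve holds $e$. We call the $G_e$ *slices* and put $\bar G=\sum_eG_e$. The pairing $\langle s,M\rangle$ is the sum of the entrywise product, and $\Pi$ is the set of product probability distributions $m\otimes m'$ on $\mathcal X\times\mathcal Y$. Bits take the values $\pm1$, logarithms are natural, and $0/0=0$.

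In a protocol on $n$ copies, Alice and Bob hold $A^n$ and $B^n$, exchange a public transcript $F$, and output $K,K'\in\mathcal K$. Every protocol has the product form
$$P(f,k,k'|A^n,B^n)=\phi_{f,k}(A^n)\,\psi_{f,k'}(B^n).\tag{1}$$
The key rate $S$ is the supremum of the limits of $\frac1n\ln|\mathcal K|$ subject to $P(K\ne K')\to0$ and $\frac1n[\ln|\mathcal K|-H(K|F,\text{Eve})]\to0$. Strong secrecy gives the same rate [13]. We use the standard bound $S\ge H(A|\text{Eve})-H(A|B)$ [1, 2].

If Alice and Bob hold bits, the secret bit fraction [6] of a possibly unnormalized source is
$$\lambda[P]=\frac{2\sum_z\min\{P_z(+,+),P_z(-,-)\}}{\sum_{z,a,b}P_z(a,b)}.$$
It is the weight of a perfect secret bit contained in $P$, so $H(A|\text{Eve})\ge\lambda[P]\ln2$ by concavity. For any source $Q$, $\Lambda[Q]$ is the supremum of $\lambda$ after local non-negative linear maps to bits.

## III. Preliminary results

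**Definition 1.** A source $G$ is *useless* if $S(Q\otimes G)=S(Q)$ for every source $Q$. It satisfies the *less-noisy condition* if there is a Borel probability measure $\pi$ on $\Pi$ with $\int M\,d\pi=\bar G$ and
$$\int\frac{\langle s,M\rangle^2}{\langle r,M\rangle}\,d\pi(M)\le\sum_e\frac{\langle s,G_e\rangle^2}{\langle r,G_e\rangle}\tag{2}$$
for all real matrices $s$ and all entrywise positive matrices $r$.

Inequality (2) is the $\chi^2$ form [14, 15] of the statement that Eve is less noisy than an observer of $M$. Taking $Q$ trivial shows that useless sources are not distillable. The next lemma is the argument of [8, 9] with a partner added.

**Lemma 2.** *The less-noisy condition implies that $G$ is useless.*

*Proof.* Let $J$ have law $\pi$, and let $(X,Y)$ have law $M$ given $J=M$. Generate Eve's symbol $E$ from $(X,Y)$ according to $G$. By (2), the function
$$\varphi(r)=\sum_e\langle r,G_e\rangle\ln\langle r,G_e\rangle-\int\langle r,M\rangle\ln\langle r,M\rangle\,d\pi$$
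has a non-negative Hessian for $r>0$, so it is convex on $r\ge0$. Suppose $(W,K)-XY-(E,J)$ is a Markov chain. For each value of $W$, the difference $I(K;E|W)-I(K;J|W)$ is the Jensen gap of $\varphi$ at the points $r=P_{XY|WK}/\bar G$. It is therefore non-negative.

Take a protocol for $Q\otimes G$, and let $Z^n$ be Eve's part of $Q^{\otimes n}$. Replacing $E_i$ by $J_i$ one position at a time gives $H(K|FZ^nJ^n)\ge H(K|FZ^nE^n)$. By Markov's inequality we can fix a value of $J^n$ for which the error probability and the secrecy deficit are each at most three times their averages. Given this value, Alice and Bob can sample $X^n$ and $Y^n$ locally. They thus obtain the same rate from $Q$ alone. ∎

**Lemma 3.** *If $G$ violates the less-noisy condition, there are a positive matrix $\gamma$, a constant $C$, and finitely many matrices $r_k\ge0$ and $s_k$ with $|s_k|\le Cr_k$, such that*
$$\sum_ym'(y)\Big(\sum_xm(x)\gamma(x,y)f(x)\Big)^2\le\sum_k\frac{\langle s_kf,M\rangle^2}{\langle r_k,M\rangle}\tag{3}$$
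*for all $M=m\otimes m'\in\Pi$ and all $f:\mathcal X\to\mathbb R$, while*
$$\chi_G:=\sum_{k,e}\frac{\langle s_k,G_e\rangle^2}{\langle r_k,G_e\rangle}<\gamma_G^2,\qquad\gamma_G:=\langle\gamma,\bar G\rangle.\tag{4}$$

*Proof.* The probability measures on $\Pi$ form a weakly compact set, and each constraint in Definition 1 is closed. So finitely many pairs $(r_k',s_k')$ already make the constraints infeasible. Write $\chi_k(M)=\langle s_k',M\rangle^2/\langle r_k',M\rangle$. The compact convex hull of $\{(M,(\chi_k(M))_k):M\in\Pi\}$ is disjoint from $\{\bar G\}\times\prod_k(-\infty,\sum_e\chi_k(G_e)]$.

Separate these sets strictly. The coefficients of the $\chi_k$ are non-negative and can be absorbed into the $s_k'$. The constant term can be absorbed into the linear part, since $M$ and $\bar G$ have mass one. With $\chi=\sum_k\chi_k$, we obtain a matrix $L$ and $\varepsilon>0$ such that
$$\chi(M)\ge\langle L,M\rangle+\varepsilon\quad(M\in\Pi),\qquad\sum_e\chi(G_e)<\langle L,\bar G\rangle.$$

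For small $\eta>0$ put $\gamma=1+\eta L/2$. Take the pairs $(r_k',\sqrt\eta\,s_k')$, together with one pair $r=s=\mathbb 1[x=x_0]$ for each $x_0$. Then
$$\chi_G=1+\eta\sum_e\chi(G_e)<1+\eta\langle L,\bar G\rangle\le\gamma_G^2,$$
which is (4).

Let $f$ have mean $\mu$ and standard deviation $v$ under $m$. Then $\langle s_k'f,M\rangle=\mu\langle s_k',M\rangle+O(v)$, and $\langle r_k',M\rangle$ is bounded away from zero. So, for a constant $C'$ independent of $M$, $f$ and $\eta\le1$, the right side of (3) is at least
$$\mu^2+v^2+\eta\mu^2\chi(M)-C'\eta|\mu|v,$$
and the left side is at most
$$\mu^2+\eta\mu^2\langle L,M\rangle+C'\eta|\mu|v+C'\eta^2(\mu^2+v^2).$$
The difference is at least $(1-C'\eta^2)v^2-2C'\eta|\mu|v+(\eta\varepsilon-C'\eta^2)\mu^2$. This quadratic form is non-negative for small $\eta$. ∎

## IV. Criterion for uselessness

Suppose that $G$ violates the less-noisy condition, and fix the matrices of Lemma 3. By (4) we can choose $\beta\in(\frac12,1)$ with
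$$2\beta\chi_G<\gamma_G^2.\tag{5}$$

For small $\rho>0$ we define a partner $Q^\rho$. Alice holds $A=(x,a)$ and Bob holds $B=(y,b)$, where $a,b=\pm1$. The slices are $q_z/(4|\mathcal X||\mathcal Y|)$, with three kinds of symbols $z$:
$$\begin{aligned}
q_{x_0y_0b_0}&=\beta\,\mathbb 1[x=x_0,\ y=y_0,\ b=b_0],\\
q_{k\sigma}&=\tfrac\rho2\big(r_k+\sigma\sqrt{8\rho}\;a\,s_k\big)\qquad(\sigma=\pm1),\\
q_\bot&=1-\beta-\rho\textstyle\sum_kr_k+\rho\gamma ab.
\end{aligned}\tag{6}$$
Here $r_k,s_k,\gamma$ are evaluated at $(x,y)$. These functions are non-negative and sum to $1+\rho\gamma ab$. Thus $a$ and $b$ are weakly correlated, and $a$ leaks weakly to Eve through a channel that depends on $(x,y)$. Alice and Bob will use $G$ to reduce this leak.

We compare Eve's symbol $Z$ with an auxiliary variable $J$ whose slices, in the same normalization, are
$$q'_{y_0b_0}=\mathbb 1[y=y_0,\ b=b_0]\big(\tfrac14+\rho\gamma ab\big),\qquad q'_\bot=\tfrac34.\tag{7}$$
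They have the same sum as (6). Each is a product, so $A$ and $B$ are independent given $J$. We generate $Z$ and $J$ independently given $AB$.

In this section $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$. They are uniform in protocols, block lengths and auxiliary variables.

**Lemma 4.** *For every $\epsilon>0$ there is $C_\epsilon$ such that every Markov chain $(W,K)-AB-(Z,J)$ satisfies*
$$H(K|WZ)-H(K|WJ)\le\rho^2\Big(\epsilon+C_\epsilon\big[I(A;B|W)+I(A;B|WK)\big]+o(1)\Big).$$

*Proof.* Let $\tilde P$ be the law in which $AB$ is uniform and the channel from $AB$ to $(W,K)$ is unchanged. Put $\nu=\tilde P_{AB|WK}$ and $\bar\nu=\tilde P_{AB|W}$, and write $\nu(q)$ for an expectation. The true law is $P(w,k,z)=\tilde P(w,k)\nu(q_z)$, and likewise for $J$. Let $d(u\|v)=u\ln(u/v)-u+v\ge0$. Since $\sum_zq_z=\sum_jq_j'$ and $\tilde{\mathbb E}(\nu-\bar\nu)=0$,
$$H(K|WZ)-H(K|WJ)=\tilde{\mathbb E}\Big[\sum_jd\big(\nu(q_j')\|\bar\nu(q_j')\big)-\sum_zd\big(\nu(q_z)\|\bar\nu(q_z)\big)\Big].\tag{8}$$

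Let $D$ be the relative entropy of the $(x,y,b)$ marginal of $\nu$ from that of $\bar\nu$. Define
$$p_{yb}=\nu(y,b),\quad g_{yb}=\nu(\gamma a\,|\,y,b),\quad R_k=\nu(r_k),\quad t_k=\nu(as_k)/R_k,$$
with bars denoting the same quantities for $\bar\nu$. The numbers $g_{yb}$ and $t_k$ are bounded.

*The terms of $J$.* The symbol $\bot$ contributes zero. For the symbol $(y,b)$, drop the indices and put $h=\frac14+\rho bg$. Its contribution is
$$d(ph\|\bar p\bar h)=h\,d(p\|\bar p)+p\,d(h\|\bar h)+(p-\bar p)(h-\bar h).$$
Taylor's theorem gives $\frac{(u-v)^2}{2\max(u,v)}\le d(u\|v)\le\frac{(u-v)^2}{2\min(u,v)}$. Hence $d(h\|\bar h)\le2\rho^2(g-\bar g)^2+O(\rho^3)$ and
$$(p-\bar p)(h-\bar h)\le\tfrac14d(p\|\bar p)+2\max(p,\bar p)\,\rho^2(g-\bar g)^2.$$
Sum over $(y,b)$ and use data processing and Pinsker's inequality. The first sum in (8) is then at most
$$\big(\tfrac12+O(\rho)\big)D+4\rho^2\sum_{y,b}p_{yb}(g_{yb}-\bar g_{yb})^2+O(\rho^3+\rho^2\sqrt D).$$

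*The terms of $Z$.* The symbols $(x_0,y_0,b_0)$ contribute $\beta D$. The two symbols $(k,\pm)$ contribute $\rho\,d(R_k\|\bar R_k)$ plus $\rho R_k$ times the relative entropy between bits of means $\sqrt{8\rho}\,t_k$ and $\sqrt{8\rho}\,\bar t_k$. By Pinsker's inequality this is at least $4\rho^2R_k(t_k-\bar t_k)^2$. The symbol $\bot$ contributes a non-negative amount.

The bracket in (8) is therefore at most
$$-\big(\beta-\tfrac12-O(\rho)\big)D+\rho^2\Theta+O(\rho^3+\rho^2\sqrt D),\tag{9}$$
where
$$\Theta=4\sum_{y,b}p_{yb}(g_{yb}-\bar g_{yb})^2-4\sum_kR_k(t_k-\bar t_k)^2$$
is a bounded function of $(\nu,\bar\nu)$ that does not involve $\rho$.

Let $I_\nu$ be the mutual information of $A$ and $B$ under $\nu$. We claim that, for some $C_\epsilon$,
$$\Theta\le\epsilon+C_\epsilon(D+I_\nu+I_{\bar\nu}).\tag{10}$$
Otherwise there is a convergent sequence of pairs with $\Theta>\epsilon$ and $D+I_\nu+I_{\bar\nu}\to0$. The limits $\nu,\bar\nu$ are product distributions with the same $(x,y,b)$ marginal. Each term of $\Theta$ converges to its value at the limit: either its barred and unbarred weights have the same positive limit, or both tend to zero and the term vanishes.

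At the limit, let $M$ be the common $(x,y)$ marginal and put $f(x)=\nu(a|x)-\bar\nu(a|x)$. Then $\Theta/4$ is the left side of (3) minus the right side. So $\Theta\le0$, a contradiction.

Insert (10) into (9). For small $\rho$ the coefficient of $D$ stays below a negative constant, so the terms containing $D$ total at most $O(\rho^4)$. Finally, $\tilde{\mathbb E}I_{\bar\nu}$ and $\tilde{\mathbb E}I_\nu$ are the two conditional mutual informations in the statement, evaluated under $\tilde P$. The laws $P$ and $\tilde P$ of $(A,B,W,K)$ differ by $O(\rho)$ in total variation. Conditional entropy is continuous uniformly in the conditioning alphabet [16], so returning to $P$ costs $o(1)$. ∎

We next show that the two mutual informations are small on average in every protocol. The reason is that $Z$ reveals Bob's symbol more often than $J$ does, and revealing it uses up correlation. This resembles the pinning argument of [17].

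**Lemma 5.** $S(Q^\rho)=o(\rho^2)$.

*Proof.* Take any protocol on $n$ copies and put $W_i=(F,Z_1,\dots,Z_{i-1},J_{i+1},\dots,J_n)$. Telescoping gives
$$H(K|FZ^n)-H(K|FJ^n)=\sum_i\big[H(K|W_iZ_i)-H(K|W_iJ_i)\big].\tag{11}$$
By (1), $K$ and $K'$ are independent given $(F,J^n)$. Hence $H(K|FJ^n)\le H(K|K')$, and Fano's inequality shows that the limit superior of $1/n$ times (11) bounds the rate.

Let either $V_i=W_i$ for all $i$, or $V_i=(W_i,K)$ for all $i$. By (1), $I(A^n;B^n|V_1J_1)=0$. A second telescoping sum gives
$$\sum_i\big[I(A^n;B^n|V_iZ_i)-I(A^n;B^n|V_iJ_i)\big]\ge0.\tag{12}$$
For any variable $C$,
$$I(A^n;B^n|VC)-I(A^n;B^n|V)=H(C|A^nV)+H(C|B^nV)-H(C|A^nB^nV)-H(C|V).$$
In the $i$th term of (12), keep the law of $(A^n,B^n,V_i)$ and replace the channels producing $Z_i$ and $J_i$ by their values at $\rho=0$. The old and new outputs lie in fixed alphabets and can be coupled to differ with probability $O(\rho)$. By the last identity and Fano's inequality, the term changes by $o(1)$.

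At $\rho=0$ both are erasure channels. The first reveals $(x_i,B_i)$ with probability $\beta$, and the second reveals $B_i$ with probability $\frac14$. Moreover,
$$I(A^n;B^n|V_i,x_i,B_i)\le I(A^n;B^n|V_iB_i)=I(A^n;B^n|V_i)-I(A^n;B_i|V_i).$$
So the $i$th term is at most $o(1)-(\beta-\frac14)I(A^n;B_i|V_i)$. For both choices of $V_i$, (12) now yields
$$\frac1n\sum_iI(A_i;B_i|V_i)=o(1).$$
Applying Lemma 4 to each term of (11) gives $\limsup_{\rho\to0}S(Q^\rho)/\rho^2\le\epsilon$, and $\epsilon$ is arbitrary. ∎

The lower bound combines the matching filter of [5] with Maurer's repetition code [1].

**Lemma 6.** *There is $c>0$ such that $S(Q^\rho\otimes G)\ge c\rho^2$ for all small $\rho$.*

*Proof.* Alice announces whether her symbol from $G$ equals $x$, and Bob announces whether his equals $y$. Both match with probability $1/(|\mathcal X||\mathcal Y|)$. In that event they keep only $a$ and $b$, and obtain the source
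$$P(a,b,\zeta)=\tfrac14\sum_{x,y}G_e(x,y)\,q_z(x,a,y,b),\qquad\zeta=(z,e).$$
It suffices to bound $S(P)$ below by a positive multiple of $\rho^2$.

Fix $T\ge1$ and take $N=\lceil T/\rho^2\rceil$ copies of $P$. Alice draws a uniform bit $U$ and announces all products $Ua_i$. The source $P$ is invariant under flipping $a$, $b$ and Eve's labels $b_0,\sigma$ together. Apply this relabelling wherever $Ua_i=-1$. The announcements are then independent of $(U,b^N,\zeta^N)$, and given $U=u$ the pairs $(b_i,\zeta_i)$ are independent with law $2P(u,\cdot,\cdot)$.

Put $\theta=2\gamma_G/\beta$. For now, let Bob give the output $V=v$ the weight $\ell_v=\prod_i(1+\theta\rho vb_i)$. This defines an unnormalized source
$$w(u,v,\zeta^N)=\tfrac12\prod_iw_{uv}(\zeta_i),\qquad w_{uv}(\zeta)=2\sum_bP(u,b,\zeta)(1+\theta\rho vb).$$
We have $\sum_\zeta w_{uv}(\zeta)=1+uv\theta\gamma_G\rho^2$. The total mass of $w$ thus lies between $1$ and $2(1+\theta\gamma_G\rho^2)^N$.

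On the first two kinds of symbols in (6), $w_{uu}$ equals respectively
$$\tfrac\beta2G_e(x_0,y_0)(1+\theta\rho ub_0),\qquad\tfrac\rho2\big(\langle r_k,G_e\rangle+\sigma u\sqrt{8\rho}\,\langle s_k,G_e\rangle\big).$$
On the third kind it does not depend on $u$. Expanding the square roots,
$$\mathcal B:=\sum_\zeta\sqrt{w_{++}w_{--}}=1+(\theta\gamma_G-\kappa_1)\rho^2+o(\rho^2),\qquad\kappa_1=\tfrac12\beta\theta^2+4\chi_G.$$
Condition (5) says exactly that $\kappa_1<\kappa_2:=2\theta\gamma_G$.

Under the distribution $\sqrt{w_{++}w_{--}}/\mathcal B$, the variable $\ln(w_{++}/w_{--})$ has mean zero by symmetry. Its variance is $O(\rho^2)$: it is $O(\rho)$ on the first kind of symbol, and $O(\sqrt\rho)$ on the second, which has probability $O(\rho)$. If $\mathcal L$ is the sum of $N$ independent copies, Jensen's inequality gives
$$\sum_{\zeta^N}\min\Big\{\prod_iw_{++}(\zeta_i),\prod_iw_{--}(\zeta_i)\Big\}=\mathcal B^N\,\mathbb E\,e^{-|\mathcal L|/2}\ge\mathcal B^Ne^{-C\sqrt T},$$
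with $C$ independent of $T$. For fixed $T$, the secret bit fraction and the normalized disagreement probability $\delta$ therefore satisfy
$$\lambda[w]\ge\tfrac12e^{-\kappa_1T-C\sqrt T+o(1)},\qquad\delta\le e^{-\kappa_2T+o(1)}.$$
Since $\kappa_1<\kappa_2$, we can fix $T$ and $c_0>0$ so that $\lambda[w]\ln2-h_2(\delta)\ge2c_0$ for all small $\rho$. Here $h_2$ is the binary entropy.

It remains to turn the weights into probabilities. We have $\mathbb E\ell_v^2\le(1+\theta^2\rho^2+2\theta\gamma_G\rho^2)^N\le C_T$, uniformly in $\rho$. Replacing $\ell_v$ by $\min(\ell_v,\Gamma)$ removes mass at most $2C_T/\Gamma$ from $w$, and so changes $\lambda$ and $\delta$ by $O(C_T/\Gamma)$. Fix $\Gamma$ large enough that the mass stays at least $\frac12$ and $\lambda\ln2-h_2(\delta)\ge c_0$.

Bob now outputs $v$ with probability $\min(\ell_v,\Gamma)/(2\Gamma)$, and otherwise rejects the block publicly. He accepts with probability at least $1/(4\Gamma)$. On accepted blocks, $H(U|\text{Eve})-H(U|V)\ge c_0$. Hence $S(P)\ge c_0/(4\Gamma N)$. ∎

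**Theorem 7.** *For every source $G$ the following are equivalent.*

*(a) $G$ satisfies the less-noisy condition.*

*(b) $S(Q\otimes G)=S(Q)$ for every source $Q$.*

*(c) There is a finite $C$ such that $S(Q\otimes G)\le C\,S(Q)$ for every source $Q$ whose honest alphabets have sizes $2|\mathcal X|$ and $2|\mathcal Y|$.*

*If they fail, the sources $Q^\rho$, whose alphabets do not depend on $\rho$, satisfy $S(Q^\rho)=o(\rho^2)$ and $S(Q^\rho\otimes G)\ge c\rho^2$ as $\rho\to0$, for some $c>0$.*

*Proof.* Lemma 2 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, Lemmas 5 and 6 give the last assertion, which contradicts (c). ∎

## V. Reach of the linear programming criterion

Describe a non-zero local map from Alice's alphabet to a bit by the sum $\omega$ and the difference $\xi$ of its two output weights, so that $|\xi|\le\omega$. Use $\omega',\xi'$ for Bob. For a slice $q$ put
$$\Delta=\xi\otimes\omega'+\omega\otimes\xi',\qquad f(q)=\langle q,\xi\otimes\xi'\rangle-|\langle q,\Delta\rangle|.$$
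After these maps, a source $Q$ has secret bit fraction
$$\lambda=\frac12+\frac{\sum_zf(Q_z)}{2\langle\bar Q,\omega\otimes\omega'\rangle}.\tag{13}$$
Writing $\Sigma$ for the sum of all entries, we also have
$$\Sigma\xi\cdot\Sigma\xi'\le\tfrac12|\Sigma\Delta|.\tag{14}$$

Let the honest symbols of $Q$ be $(x,a)$ and $(y,b)$. Applying the matching filter to $Q\otimes G$ and keeping $a,b$ makes the numerator in (13) equal to $\sum_zf_G(Q_z)$, where
$$f_G(q)=\langle q,ab\,\bar G\rangle-\sum_e|\langle q,(a+b)G_e\rangle|.$$
The linear program of [5] takes finitely many pairs of maps, with functions $f_i$, and checks that every such $Q$ obeys
$$\sum_zf_i(Q_z)\le0\ \text{ for all }i\quad\Longrightarrow\quad\sum_zf_G(Q_z)\le0.\tag{15}$$

**Lemma 8.** *If $\Delta=(a+b)D(x,y)$ and $\Sigma\xi\cdot\Sigma\xi'=0$, then $D=\mu M$ and $\xi\otimes\xi'=\mu^2ab\,M$, where $|\mu|\le1$ and $M$ is a non-negative product matrix.*

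*Proof.* Since $\Sigma\Delta=0$, both $\Sigma\xi$ and $\Sigma\xi'$ vanish. Summing $\Delta$ over Bob's variables shows that $\xi=a\,m(x)$, and similarly $\xi'=b\,m'(y)$. Let $w,w'$ be the averages of $\omega,\omega'$ over the bits. Comparing the coefficients of $a$ and $b$ gives $m\otimes w'=D=w\otimes m'$. So $m=\mu w$ and $m'=\mu w'$ with $|\mu|\le1$. Take $M=w\otimes w'$. ∎

**Theorem 9.** *For every source $G$ the following are equivalent.*

*(i) Some finite family of maps satisfies the Masanes–Winter criterion (15).*

*(ii) There are finitely many non-negative product matrices $M_i$ with $\sum_iM_i=\bar G$ and*
$$\sum_i|\langle s,M_i\rangle|\le\sum_e|\langle s,G_e\rangle|\quad\text{for all real }s.\tag{16}$$

*(iii) $\Lambda[Q\otimes G]=\Lambda[Q]$ for every source $Q$.*

*Every such $G$ is useless.*

*Proof.* (i)⇒(ii). All the functions are homogeneous and piecewise linear, so the vectors $(f_G(q),(f_i(q))_i)$ with $q\ge0$ generate a polyhedral cone. Farkas' lemma gives $c_i\ge0$ with $f_G\le\sum_ic_if_i$ on $q\ge0$. Discard the maps with $c_i=0$ and absorb the other coefficients into the maps.

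At the constant $q=1$ we have $f_G=0$, while $f_i\le-\frac12|\Sigma\Delta_i|$ by (14). Hence $\Sigma\Delta_i=\Sigma\xi_i\cdot\Sigma\xi_i'=0$. Both sides are then unchanged when a constant is added to $q$, so the inequality holds for all real $q$. Applying it to $\pm q$ gives
$$\Big|\Big\langle q,\,ab\,\bar G-\sum_i\xi_i\otimes\xi_i'\Big\rangle\Big|+\sum_i|\langle q,\Delta_i\rangle|\le\sum_e|\langle q,(a+b)G_e\rangle|.$$
Thus each $\Delta_i$ lies in the span of the $(a+b)G_e$, and Lemma 8 provides $\mu_i$ and $M_i$. The choice $q=ab\,s$ gives $\bar G=\sum_i\mu_i^2M_i$. The choice $q=(a+b)s$ gives (16) for the matrices $|\mu_i|M_i$, and hence for the $\mu_i^2M_i$.

(ii)⇒(i). Write $M_i=m_i\otimes m_i'$. Use the maps that output $a$ with weight $m_i(x)$ and $b$ with weight $m_i'(y)$. Then (16) gives $f_G\le\sum_if_i$.

(ii)⇒(iii). Fix local maps on $Q\otimes G$. By (16), replacing the slices $G_e$ by the $M_i$ cannot decrease (13). The result is a weighted average of secret bit fractions obtained from $Q$ by local maps, so it is at most $\Lambda[Q]$. The reverse inequality follows by discarding $G$.

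(iii)⇒(ii). The right side of (16) is linear on each of finitely many polyhedral cones covering the space of matrices, and the left side is sublinear. So it suffices to test finitely many generators $s_1,\dots,s_{k_0}$, which depend only on $G$. Suppose (ii) fails. Separate as in Lemma 3 and rescale the $s_k$. With $\mathcal N(M)=\sum_k|\langle s_k,M\rangle|$, we obtain $L$ such that
$$\langle L,M\rangle\le\mathcal N(M)\quad(M\in\Pi),\qquad\langle L,\bar G\rangle>\sum_e\mathcal N(G_e).$$

Partition the honest symbols into the cells $\{x=x_0,y=y_0,a=b\}$ and $\{x=x_0,y=y_0,a=-b=a_0\}$. For small $t>0$, let $Q$ have the unnormalized slices $1\pm t(a+b)s_k$, the slice $1+4t\,abL$, and $2k_0+2$ times the indicator of each cell.

For a pair of maps, let $\mathcal E$ be the sum over cells of $|\sum_{\rm cell}\Delta|$. Then $\sum_zf(Q_z)\le t\mathcal R-\mathcal P$, where
$$\mathcal R=4\langle abL,\xi\otimes\xi'\rangle-2\sum_k|\langle(a+b)s_k,\Delta\rangle|,\qquad\mathcal P=(2k_0+2)\mathcal E-(4k_0+3)\Sigma\xi\cdot\Sigma\xi'.$$
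By (14), $\mathcal P\ge\mathcal E/2\ge0$. Where $\mathcal P=0$, Lemma 8 applies and gives $\mathcal R=16\mu^2\langle L,M\rangle-16|\mu|\mathcal N(M)\le0$.

The maps with $\Sigma\omega=\Sigma\omega'=1$ form a compact set, so $\limsup_{t\to0}\max(\mathcal R-\mathcal P/t)\le0$. On this set the denominator in (13) is bounded away from zero. Hence $\Lambda[Q]\le\frac12+o(t)$. On the other hand,
$$\sum_zf_G(Q_z)=16t\Big(\langle L,\bar G\rangle-\sum_e\mathcal N(G_e)\Big).$$
So $\Lambda[Q\otimes G]\ge\frac12+ct$ for some $c>0$, and (iii) fails.

Finally, if $|s|\le Cr$ and $M\ge0$, then
$$\int_{-C}^C|\langle s-\tau r,M\rangle|\,d\tau=C^2\langle r,M\rangle+\frac{\langle s,M\rangle^2}{\langle r,M\rangle}.$$
Integrating (16) in this way gives (2), so $G$ is useless by Lemma 2. ∎

## VI. Remarks

Three examples show that the classes met above are different.

**The linear program detects bound information.** Let $u_1=(4,3,3)$, $u_2=(3,4,3)$, $u_3=(3,3,4)$ and $M_j=u_j\otimes u_j/300$. Define
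$$G_0=\tfrac12(M_1+M_2+M_3),\qquad G_j=G_0-M_j\quad(j=1,2,3).$$
These slices are positive and sum to $\sum_jM_j$. Their pattern is taken from an example of Bertschinger and Rauh [18] comparing orders on channels.

With $t_j=\langle s,M_j\rangle$, the right side of (16) is $\frac12\sum_{\pm,\pm}|t_1\pm t_2\pm t_3|$. This is at least $t_1+t_2+t_3$ and is invariant under sign changes of the $t_j$. So (16) holds.

The secrecy cost is at least the intrinsic information [4], whose defining minimum is attained [19]. If the cost were zero, some channel applied by Eve would make every output slice $\sum_e\kappa_eG_e=\sum_jc_jM_j$ a product. Because the $u_j$ are linearly independent, two of the $c_j$ must vanish. But $c_2+c_3=\kappa_0+\kappa_1$, and cyclically. So $\kappa_0=0$ for every output, which is impossible.

This source therefore has positive secrecy cost, yet increases neither $\Lambda$ nor $S$ for any partner. The question in [5] of whether all such correlations are useful has a negative answer.

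**The linear program misses some useless sources.** The source of [7] has slices
$$G_0=\tfrac1{36}\begin{pmatrix}5&2\\2&0\end{pmatrix},\qquad G_1=\tfrac1{36}\begin{pmatrix}0&2\\2&5\end{pmatrix},\qquad G_\bot=G_0+G_1.$$
It is shown there to satisfy the less-noisy condition, so it increases no key rate.

Condition (16) forces the $M_i$ into the span of the slices. The only products in this span are multiples of $(2,1)^{\otimes2}/18$ and $(1,2)^{\otimes2}/18$, and these two matrices sum to $\bar G$. For $s=\mathrm{diag}(1,-1)$, (16) would read $12/36\le10/36$. By Theorem 9, no family of maps certifies this source, and it does increase $\Lambda$ for some partner.

**The second alternative of Theorem 7 includes sources without key.** Let Alice and Bob hold $u,v\in\{(0,0),(\frac15,0),(0,\frac15)\}$, and let Eve hold $t\in\{\pm1\}^3$ with $t_1t_2t_3=1$. Up to normalization, put
$$G_t(u,v)=\tfrac14(1+u\cdot v+2t\cdot h),\qquad h=(u_1+v_1,\ u_2+v_2,\ u_1v_2-u_2v_1).$$
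All entries lie in $(0,\frac12)$. In the bases $(1,u_1,u_2)$ and $(1,v_1,v_2)$, an element $c_0(1+u\cdot v)+c\cdot h$ of the span of the slices has principal minors $c_0^2+c_3^2$, $c_0^2-c_1^2$ and $c_0^2-c_2^2$. So the span contains no non-zero product. Since (2) forces $\pi$ into this span, the less-noisy condition fails.

To see that $S(G)=0$, we adapt the geometric mean argument of [20, Theorem 5.1], which is credited there to Gao. Put $O_u=1+u_1\sigma_x+u_2\sigma_z$ and $\Phi=(|00\rangle+|11\rangle)/\sqrt2$. Applying $1,\sigma_x,\sigma_z,\sigma_x\sigma_z$ to the first factor of $\Phi$ gives an orthonormal basis, in which $(O_u\otimes O_v)\Phi=(1+u\cdot v,h)$. With $w_t=(1,t/2)$,
$$\sum_tG_t(u,v)\,w_tw_t^{\mathsf T}\le O_u\otimes O_v.$$
Indeed, the difference annihilates $\Phi$ and is at least $\frac{16}{25}-\frac12$ on its orthogonal complement. This inequality passes to tensor powers.

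Fix a transcript of a protocol with binary outputs $i,j$. Use (1) to define $X_i=\sum\phi_i(u^n)O_{u^n}$, $Y_j=\sum\psi_j(v^n)O_{v^n}$ and $p_{ij}(t^n)=\langle\phi_i\otimes\psi_j,G^{\otimes n}_{t^n}\rangle$. We may assume that these four operators are non-zero, hence positive definite, since the bound below is otherwise trivial.

The geometric mean $X\#Y$ is the largest Hermitian $R$ with $\left(\begin{smallmatrix}X&R\\R&Y\end{smallmatrix}\right)\ge0$. It is symmetric and multiplicative under tensor products [21, Ch. 4]. Therefore
$$\sum_{t^n}\sqrt{p_{++}p_{--}}\;w_{t^n}w_{t^n}^{\mathsf T}\le(X_+\otimes Y_+)\#(X_-\otimes Y_-)=(X_+\otimes Y_-)\#(X_-\otimes Y_+).$$
Taking the expectation in $\Phi^{\otimes n}$ gives $\sum\sqrt{p_{++}p_{--}}\le\sqrt{\sum p_{+-}\sum p_{-+}}$. After summing over transcripts, the secret bit fraction is at most the disagreement probability. No nearly perfect secret bit can be produced, so $S(G)=0$.

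## VII. Conclusion

A finite classical source either leaves every key rate unchanged or multiplies suitable key rates by unbounded factors, and the single-letter condition (2) determines which. The Masanes–Winter criterion is the exact counterpart for the secret bit fraction. It detects bound information, but covers strictly fewer sources.

Theorem 7 characterizes uselessness, which is a stronger property than non-distillability. Two questions remain. We have no bound on the support of $\pi$, so we do not claim that the less-noisy condition is decidable. We also have not shown that $S(Q^\rho)$ is exactly zero for small $\rho$. If it is, two non-distillable classical sources can together yield a key.

## References

[1] U. Maurer, IEEE Trans. Inf. Theory **39**, 733 (1993).

[2] R. Ahlswede and I. Csiszár, IEEE Trans. Inf. Theory **39**, 1121 (1993).

[3] N. Gisin and S. Wolf, CRYPTO 2000, LNCS **1880**, 482.

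[4] R. Renner and S. Wolf, EUROCRYPT 2003, LNCS **2656**, 562.

[5] Ll. Masanes and A. Winter, *A non-distillability criterion for secret correlations*, Quantum Inf. Comput. **10**, 152 (2010); arXiv:0804.4523.

[6] N. S. Jones and Ll. Masanes, *Key distillation and the secret-bit fraction*, arXiv:cs/0605115.

[7] J. Pauwels, N. Gisin and R. Renner, *Bipartite bound information exists*, arXiv:2607.25838.

[8] A. Gohari and V. Anantharam, IEEE Trans. Inf. Theory **56**, 3973 (2010).

[9] A. Gohari, O. Günlü and G. Kramer, IEEE Trans. Inf. Theory **66**, 6303 (2020).

[10] S. Sun, D. Bhatti and D. Elkouss, *Existence of bound secrecy in quantum key distribution*, arXiv:2611.37185.

[11] G. Prettico and A. Acín, Quantum Inf. Comput. **13**, 245 (2013).

[12] Ll. Masanes, Phys. Rev. Lett. **96**, 150501 (2006).

[13] U. Maurer and S. Wolf, EUROCRYPT 2000, LNCS **1807**, 351.

[14] M. van Dijk, IEEE Trans. Inf. Theory **43**, 712 (1997).

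[15] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, arXiv:1609.06877.

[16] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[17] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19**, 385 (2008).

[18] N. Bertschinger and J. Rauh, *The Blackwell relation defines no lattice*, arXiv:1401.3146.

[19] M. Christandl, R. Renner and S. Wolf, Proc. IEEE ISIT 2003, p. 258.

[20] V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, *NPT states with zero distillable secret key and the relative entropy of secrecy*, arXiv:2611.37775.

[21] R. Bhatia, *Positive Definite Matrices* (Princeton University Press, 2007).
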